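\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}

\begin{document}
\title{On exact conditions on the location parameters for comparing order statistics from exponentiated location-scale samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}Abstract\end{center}
Suppose that two exponentiated location-scale samples of size $n$ share the baseline distribution, the shape parameter, the scale vector and an Archimedean survival copula, and that their locations and scales are arranged in the same direction. Das and Kayal stated that weak submajorization of the locations stochastically orders the second-order statistics. We show that this can fail at early times, and we determine the correct hypothesis. We work under concavity conditions linking the baseline and the copula, which are weaker than their assumptions. For every $k$, we find the necessary and sufficient condition on the locations for the $k$th order statistics to be ordered for all such baselines, copulas and scale vectors. For a common scale parameter, $k=2$ and $n\ge3$, the exact condition consists of $n-1$ quadratic inequalities. For a common scale parameter and a homogeneous second sample, it is an explicit threshold for every $k$.

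\section{Introduction}
Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics of the lifetimes $X_1,\ldots,X_n$. A system that stops at the $k$th component failure has lifetime $X_{k:n}$. The cases $k=1,2,n$ give the series, fail-safe and parallel systems. A classical question is how heterogeneity of the components affects this lifetime. \cite{PP} proved, for independent components with proportional hazard rates, that majorization of the rates orders all the order statistics stochastically. \cite{BP} compared independent heterogeneous exponential variables with identically distributed ones. They found a necessary and sufficient condition in terms of the $k$th elementary symmetric mean of the rates.

For dependent components, much of the work concerns the extremes and the second-order statistic under Archimedean copulas. \cite{LFL} treated the scale model. \cite{DK} and \cite{BKHB} treated fail-safe systems with exponentiated location-scale components. \cite{HBH} and \cite{Lv} considered second-order statistics in general semiparametric families. \cite{Tor} compared coherent systems whose distortion functions are Schur-convex or Schur-concave. \cite{AHO} studied general order statistics in transformation models with a common Archimedean copula. These papers provide sufficient conditions. Our aim is to find conditions on location parameters that are also necessary.

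\subsection{ELS model, the problem and plan of the paper}
A random variable has the exponentiated location-scale (ELS) distribution if its distribution function is
\[
\left[F_b\left(\frac{x-\lambda}{\theta}\right)\right]^{\alpha},\qquad \theta,\alpha>0 .
\]
The baseline $F_b$ is a continuous distribution function with $F_b(0)=0$. We denote its left endpoint by $c=\inf\{w:F_b(w)>0\}$, its survival function by $\bar F_b$, and its hazard rate, when it exists, by $r_b$. A component cannot fail before its guarantee time $\lambda+c\theta$.

Let $\bm X$ and $\bm Y$ have location vectors $\bl$ and $\bmu$, the same scale vector $\bth$ and the same shape $\alpha\le1$, with $\bl,\bmu,\bth$ increasing. The main theorem of \citet[Theorem 3.1]{DK} states that, for independent components,
\begin{equation}\label{DK}
\bl\succeq_w\bmu\ \Longrightarrow\ X_{2:n}\ge_{st}Y_{2:n},
\end{equation}
provided $wr_b(w)$ is decreasing. As in their Example 3.1, we read this monotonicity on $(c,\infty)$. Their Theorem 3.2 assumes instead a common scale and a decreasing $r_b$. Their Theorems 3.10 and 3.11 allow an Archimedean copula with a log-concave generator. The arguments compare the survival functions for $x>\lambda_n+c\theta_n$, after the last guarantee time. At earlier times the inequality can be reversed, so \eqref{DK} is false in general (Counterexample \ref{cex1}).

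We extend the valid part of \eqref{DK} and then settle the comparison on the whole line. The separate assumptions on the hazard rate, the shape and the generator are replaced by one weaker condition, stated in Section 2: (C1) for a common scale, and (C2) for heterogeneous scales. The results are as follows.
\begin{itemize}
\item Under these conditions, $\bl\succeq_w\bmu$ orders the survival functions of \emph{all} the order statistics after the last guarantee time (Theorem \ref{th1}). If the generator and $\bar F_b$ are positive everywhere, the conditions are necessary for this property, for each single $k<n$ (Theorem \ref{th3}).
\item The order $X_{k:n}\ge_{st}Y_{k:n}$ holds for all increasing scale vectors and all models satisfying (C2) if and only if
\[
(\lambda_1,\ldots,\lambda_k)\succeq_w(\mu_1,\ldots,\mu_k)\quad\text{and}\quad\lambda_i\ge\mu_i\ \text{ for } i>k
\]
(Theorem \ref{th2}). For $k=2$, this is the weakest hypothesis on $(\bl,\bmu)$ under which Theorem 3.1 of \cite{DK} is true.
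\item For a common scale and $n\ge3$, the order $X_{2:n}\ge_{st}Y_{2:n}$ holds for all models satisfying (C1) if and only if $n-1$ explicit quadratic inequalities hold (Theorem \ref{th4}). When $\bm Y$ is homogeneous, we solve the same problem for every $k$ (Theorem \ref{th5}), in closed form for $k=2$ (Corollary \ref{cor}).
\end{itemize}
To our knowledge these characterizations are new even for independent components.

Section 2 contains definitions and lemmas. Subsections 3.1 and 3.2 treat heterogeneous and common scales, respectively. Section 4 gives applications and Section 5 concludes. Monotonicity is meant in the weak sense. We write $y_+=\max(y,0)$, $y\vee z=\max(y,z)$ and $\bm 1_n=(1,\ldots,1)$. The $k$th elementary symmetric polynomial is $e_k$, with $e_0=1$, and $e_k=0$ when there are fewer than $k$ arguments. A common shift of all the locations changes none of the comparisons, so locations may be any real numbers.

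\section{Preliminaries}
\subsection{Stochastic and majorization orders}
We write $Z\ge_{st}W$ if $P(Z>x)\ge P(W>x)$ for all real $x$.

\begin{definition}
Let $\lambda_1\le\cdots\le\lambda_n$, $\mu_1\le\cdots\le\mu_n$ and $1\le m\le n$. We write $\bl\succeq_{w,m}\bmu$ if
\[
\sum_{i=j}^m\lambda_i\ge\sum_{i=j}^m\mu_i\quad(1\le j\le m)\qquad\text{and}\qquad\lambda_i\ge\mu_i\quad(m<i\le n).
\]
\end{definition}
These relations become weaker as $m$ grows. The first is the coordinatewise order, and the last is weak submajorization $\succeq_w$. We also use weak supermajorization: $\bs\succeq^w\bt$ means that, for each $l$, the sum of the $l$ smallest coordinates of $\bs$ is at most the corresponding sum for $\bt$.

\begin{lemma}[\citealp{MOA}, Theorems 3.A.4 and 3.A.8]\label{lemMO}
Let $f$ be symmetric, increasing and continuous on $[0,\infty)^n$. Suppose that $f$ is continuously differentiable on $(0,\infty)^n$ and that $(t_i-t_j)(\partial_if-\partial_jf)\le0$ there. Then $\bs\succeq^w\bt$ implies $f(\bs)\le f(\bt)$.
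\end{lemma}

\subsection{Archimedean copulas and some lemmas}
Let $n\ge2$. A \emph{generator} is a continuous function $\psi:[0,\infty)\to[0,1]$, with $\psi(0)=1$ and $\psi(\infty)=0$, which is $n$-monotone. This means that, on $(0,\infty)$, $(-1)^j\psi^{(j)}\ge0$ for $j\le n-2$ and $(-1)^{n-2}\psi^{(n-2)}$ is decreasing and convex. By \cite{MN}, these functions generate exactly the $n$-dimensional Archimedean copulas, and $\psi(t_1+\cdots+t_n)$ is the joint survival function of a positive random vector $(Z_1,\ldots,Z_n)$. Independence corresponds to $\psi(t)=e^{-t}$. Put $\phi(u)=\inf\{t:\psi(t)\le u\}$ and
\[
h(w)=\phi\bigl(1-F_b^{\alpha}(w)\bigr).
\]
The function $h$ is increasing, is continuous where finite, and vanishes on $(-\infty,c]$. We write $\bm X\sim\mathbb{ELS}(\bl,\bth,\alpha;F_b,\psi)$ if
\[
P(X_1>x_1,\ldots,X_n>x_n)=\psi\left(\sum_{i=1}^nh\left(\frac{x_i-\lambda_i}{\theta_i}\right)\right).
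\]
We call $(\alpha,F_b,\psi)$ a \emph{model}. With $h'$ denoting the right derivative, our conditions on the model are:
\begin{itemize}
\item[(C1)] $h$ is finite and concave on $[c,\infty)$;
\item[(C2)] (C1) holds, and $wh'(w)$ is decreasing on $(c,\infty)$.
\end{itemize}
A related convexity condition on $\phi$ composed with a marginal distribution is used for parallel systems by \citet[Proposition 3.3]{Tor}. The next lemma shows that our conditions cover those of \cite{DK}.

\begin{lemma}\label{lemC}
Let $\psi$ be log-concave, $\alpha\le1$ and $F_b$ absolutely continuous. If $r_b(w)$ is decreasing on $(c,\infty)$, then (C1) holds. If $wr_b(w)$ is decreasing there, then (C2) holds.
\end{lemma}
\begin{proof}
We have $h=\Phi\circ\Gamma\circ H$, where $H=-\log\bar F_b$, $\Gamma(u)=-\log\{1-(1-e^{-u})^\alpha\}$ and $\Phi(u)=\phi(e^{-u})$. The function $\Phi$ is increasing and concave, being the inverse of $-\log\psi$. With $p=1-e^{-u}$,
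\[
\frac1{\Gamma'(u)}=\frac{1-p^\alpha}{\alpha p^{\alpha-1}(1-p)}=\int_0^1\left(1+r\,\frac{1-p}{p}\right)^{\alpha-1}dr,
\]
which increases with $p$. Hence $\Gamma$ is also increasing and concave. Therefore concavity of $H(w)$ passes to $h(w)$, and concavity of $H(e^v)$ passes to $h(e^v)$. These are the two assertions.
\end{proof}

For $\bt\in[0,\infty)^n$, define
\[
\Pi_k(\bt)=P\bigl(Z_i\le t_i\text{ for at least $k$ indices } i\bigr).
\]
This function is symmetric, increasing and continuous. It vanishes when fewer than $k$ coordinates are positive. By inclusion and exclusion, it is a linear combination of the numbers $\psi(\sum_{i\in I}t_i)$, $I\subseteq\{1,\ldots,n\}$, with coefficients that do not depend on $\psi$ or $\bt$.

From now on, $\bm X\sim\mathbb{ELS}(\bl,\bth,\alpha;F_b,\psi)$ and $\bm Y\sim\mathbb{ELS}(\bmu,\bth,\alpha;F_b,\psi)$. When $h$ is finite, the same inclusion and exclusion gives
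\begin{equation}\label{rep}
P(X_{k:n}\le x)=\Pi_k(\bs),\qquad P(Y_{k:n}\le x)=\Pi_k(\bt),
\end{equation}
where
\begin{equation}\label{st}
s_i=h\left(\frac{x-\lambda_i}{\theta_i}\right),\qquad t_i=h\left(\frac{x-\mu_i}{\theta_i}\right).
\end{equation}

We need two inequalities for $\Pi_k$. Under independence, part (i) below is due to \cite{PP}, and part (ii) with a constant vector $\bt$ is due to \cite{BP}. A derivative formula of the type \eqref{der} appears in \citet[Lemma 3.11 and Proposition 3.14]{AHO}.

\begin{lemma}\label{lemPi}
Let $\psi$ be any generator, and let $\bs,\bt\in[0,\infty)^n$.
\begin{itemize}
\item[(i)] If $\bs\succeq^w\bt$, then $\Pi_k(\bs)\le\Pi_k(\bt)$ for $1\le k\le n$.
\item[(ii)] Let $1\le k\le n-1$. Suppose that $e_k(\bs)\le e_k(\bt)$, and that $s_l\le t_l$ for every $l$ with $t_l<\max_it_i$. Then $\Pi_k(\bs)\le\Pi_k(\bt)$.
\end{itemize}
\end{lemma}
\begin{proof}
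Since $\Pi_1=1-\psi\circ e_1$, we may take $k\ge2$. We may also assume that $\psi\in C^\infty[0,\infty)$. Indeed, let $\kappa$ be a smooth density supported in $[1,2]$. The function $\int\psi(t+\varepsilon v)\kappa(v)\,dv$, divided by its value at $t=0$, is a smooth generator. It tends to $\psi$ pointwise as $\varepsilon\downarrow0$, so the corresponding functions $\Pi_k$ converge too. For smooth $\psi$, the function $g=(-1)^k\psi^{(k)}$ is nonnegative, and it is decreasing if $k\le n-1$.

\emph{Step 1: the derivatives.} Let $\bu\in(0,\infty)^n$ and $T=\sum_lu_l$. If $u_i$ is raised by $\varepsilon$, the increase of $\Pi_k$ is the sum, over sets $J\not\ni i$ of size $k-1$, of
\begin{align*}
&P\bigl(u_i<Z_i\le u_i+\varepsilon;\ Z_l\le u_l\text{ for } l\in J;\ Z_l>u_l\text{ for } l\notin J\cup\{i\}\bigr)\\
&\qquad=\int_{u_i}^{u_i+\varepsilon}\int_{\prod_{l\in J}[0,u_l]}g\Bigl(y_i+\sum_{l\in J}y_l+\sum_{l\notin J\cup\{i\}}u_l\Bigr)\,d\bm y_J\,dy_i .
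\end{align*}
Let $U,U_1,\ldots,U_n$ be independent and uniform on $(0,1)$. It follows that
\begin{equation}\label{der}
\partial_i\Pi_k(\bu)=\sum_{|J|=k-1,\ i\notin J}\Bigl(\prod_{l\in J}u_l\Bigr)\,E\,g\Bigl(T-\sum_{l\in J}u_lU_l\Bigr).
\end{equation}
Fix $i\ne j$ with $u_i\ge u_j$, and let $R=\{1,\ldots,n\}\setminus\{i,j\}$. Let $J_r$ be a random $r$-element subset of $R$, independent of the uniform variables, with $P(J_r=J)$ proportional to $\prod_{l\in J}u_l$. Put $a=e_{k-1}(u_l:l\in R)$, $b=e_{k-2}(u_l:l\in R)$ and, for $0\le z\le u_i$,
\[
A=E\,g\Bigl(T-\sum_{l\in J_{k-1}}u_lU_l\Bigr),\qquad G(z)=E\,g\Bigl(T-zU-\sum_{l\in J_{k-2}}u_lU_l\Bigr).
\]
If $k=n$, then $a=0$ and we set $A=0$. Formula \eqref{der} becomes
\begin{equation}\label{der2}
\partial_i\Pi_k=aA+bu_jG(u_j),\qquad\partial_j\Pi_k=aA+bu_iG(u_i).
\end{equation}
The function $zG(z)=\int_0^zE\,g(T-y-\sum_{l\in J_{k-2}}u_lU_l)\,dy$ is increasing. Thus $\partial_i\Pi_k\le\partial_j\Pi_k$, and Lemma \ref{lemMO} proves (i).

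\emph{Step 2: a coupling.} For $1\le r\le|R|$, the random sets can be constructed so that $J_{r-1}\subset J_r$. This is a known form of the monotonicity theorem of \cite{Ef}; we recall a proof by induction on $|R|$. The cases $r=1$ and $r=|R|$ are trivial. Otherwise fix $l\in R$ and let $\tilde e_q=e_q(u_p:p\in R\setminus\{l\})$. Then
\[
P(l\in J_r)=\frac{u_l}{u_l+\tilde e_r/\tilde e_{r-1}}\ge P(l\in J_{r-1}),
\]
by Newton's inequality $\tilde e_r\tilde e_{r-2}\le\tilde e_{r-1}^2$. Couple these two events so that $l\in J_{r-1}$ implies $l\in J_r$. Conditionally, the remaining parts are random subsets of $R\setminus\{l\}$ of the same kind, with sizes $(r-2,r-1)$, $(r-1,r-1)$ or $(r-1,r)$. They can be taken equal in the second case, and nested by induction in the others.

\emph{Step 3: the largest coordinate.} Let $k\le n-1$, so that $a>0$, and let $u_i$ be a largest coordinate of $\bu$. Since $g$ is decreasing, $G$ is increasing. In the coupling of Step 2, $J_{k-1}$ consists of $J_{k-2}$ and one further index $l$, for which $u_l\le u_i$. Hence $G(u_i)\ge A$. As $\partial_ie_k=a+bu_j$ and $\partial_je_k=a+bu_i$, formula \eqref{der2} gives, for every $j\ne i$,
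\begin{equation}\label{ratio}
\frac{\partial_i\Pi_k}{\partial_ie_k}=A+\frac{bu_j\{G(u_j)-A\}}{a+bu_j}\le A+\frac{bu_i\{G(u_i)-A\}}{a+bu_i}=\frac{\partial_j\Pi_k}{\partial_je_k}.
\end{equation}

\emph{Step 4: proof of (ii).} For $\delta>0$, the hypotheses persist for $\bs+\delta'\bm1_n$ and $\bt+\delta\bm1_n$ when $\delta'\in(0,\delta)$ is small enough. By continuity, we may therefore assume that $\bs$ and $\bt$ are positive. Let $K$ be the compact set of vectors $\bu$ such that $e_k(\bu)\le e_k(\bt)$ and each $u_l$ lies between $s_l$ and $t_l$. It contains $\bs$ and $\bt$. Fix $\varepsilon>0$, and let $\bu$ maximize
\[
\Pi_k(\bu)-\varepsilon\sum_l|u_l-t_l|
\]
over $K$. Suppose that $\bu\ne\bt$. We cannot have $\bu\le\bt$ coordinatewise, since $\bt$ would give a larger value. We cannot have $\bu\ge\bt$, since then $e_k(\bu)>e_k(\bt)$. So $u_j<t_j$ and $u_l>t_l$ for some $j$ and $l$. The second inequality forces $s_l>t_l$, so $t_l$ is a largest coordinate of $\bt$. Consequently a largest coordinate $u_i$ of $\bu$ satisfies $u_i>t_i$.

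Lower $u_i$ and raise $u_j$ along the level curve of $e_k$, with initial velocity $(-1/\partial_ie_k,\,1/\partial_je_k)$. For a short time the point stays in $K$. The initial derivative of $\Pi_k$ is nonnegative by \eqref{ratio}, and that of $\sum_l|u_l-t_l|$ is strictly negative. This contradicts maximality. Hence $\bu=\bt$, and $\Pi_k(\bs)-\varepsilon\sum_l|s_l-t_l|\le\Pi_k(\bt)$. Let $\varepsilon\downarrow0$.
\end{proof}

The last lemma is our source of necessary conditions on the locations.

\begin{lemma}\label{lemTest}
Let $h_1,h_2,\ldots$ be continuous, increasing, unbounded real functions that vanish on $(-\infty,0]$ and converge pointwise to a finite function $h_*$. Suppose that $X_{k:n}\ge_{st}Y_{k:n}$ for independent components with $\alpha=1$ and $\bar F_b=\exp(-\varepsilon h_L)$, for all $L$ and all $\varepsilon>0$. Then $e_k(\bs)\le e_k(\bt)$ for every $x$, where $\bs,\bt$ are given by \eqref{st} with $h_*$ in place of $h$.
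\end{lemma}
\begin{proof}
Under independence, $\Pi_k(\varepsilon\bu)=\varepsilon^ke_k(\bu)+O(\varepsilon^{k+1})$. Apply this in \eqref{rep}, let $\varepsilon\downarrow0$, and then let $L\to\infty$.
\end{proof}

\section{Main results}
Throughout this section $\bl$, $\bmu$ and $\bth$ have increasing coordinates. The case in which all three are decreasing follows by relabelling. For a common scale the arrangement is no restriction, because the copula is symmetric. Independent samples are included by taking $\psi(t)=e^{-t}$.

\subsection{Case of heterogeneous scales}
The first theorem shows that each relation $\succeq_{w,m}$ controls all the order statistics from the $m$th guarantee time onwards.

\begin{theorem}\label{th1}
Assume (C2), or assume (C1) and $\bth=\theta\bm1_n$. Let $1\le m\le n$ and $\bl\succeq_{w,m}\bmu$. Then
\begin{equation}\label{tail}
P(X_{k:n}>x)\ge P(Y_{k:n}>x)\qquad\text{for all } x>\lambda_m+c\theta_m
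\end{equation}
and all $k=1,\ldots,n$. Moreover, $X_{k:n}\ge_{st}Y_{k:n}$ for all $k\ge m$.
\end{theorem}
\begin{proof}
Fix $x>\lambda_m+c\theta_m$. The vectors $\bs$ and $\bt$ in \eqref{st} have decreasing coordinates, and $s_i\le t_i$ for $i>m$. Now let $i\le m$. Since $\mu_m\le\lambda_m$, both $w_i=(x-\mu_i)/\theta_i$ and $(x-\lambda_i)/\theta_i$ exceed $c$. Concavity of $h$ gives
\[
t_i-s_i\ge\sigma_i(\lambda_i-\mu_i),\qquad\text{where}\quad\sigma_i=\frac{h'(w_i)}{\theta_i}=\frac{w_ih'(w_i)}{x-\mu_i}.
\]
As $w_1\ge\cdots\ge w_m$, we have $0\le\sigma_1\le\cdots\le\sigma_m$. This follows from the first expression for a common scale, and from the second under (C2). Put $D_j=\sum_{i=j}^m(\lambda_i-\mu_i)\ge0$. Summation by parts gives
\[
\sum_{i=j}^m(t_i-s_i)\ge\sigma_jD_j+\sum_{i=j+1}^m(\sigma_i-\sigma_{i-1})D_i\ge0,\qquad 1\le j\le m.
\]
Thus $\bs\succeq^w\bt$, and Lemma \ref{lemPi}(i) proves \eqref{tail}. If $x\le\lambda_m+c\theta_m$, then $s_i=0$ for $i\ge m$. In that case $P(X_{k:n}>x)=1$ for $k\ge m$, which proves the last assertion.
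\end{proof}

By Lemma \ref{lemC}, the case $m=n$, $k=2$ contains the valid part of Theorems 3.1, 3.2, 3.10 and 3.11 of \cite{DK}. We now show that the hypothesis on the locations is exact.

\begin{theorem}\label{th2}
Let $1\le k\le n$. The following statements about $(\bl,\bmu)$ are equivalent.
\begin{itemize}
\item[(i)] $\bl\succeq_{w,k}\bmu$.
\item[(ii)] $X_{j:n}\ge_{st}Y_{j:n}$ for all $j\ge k$, all increasing $\bth$ and all models satisfying (C2).
\item[(iii)] $X_{k:n}\ge_{st}Y_{k:n}$ for independent components with $\alpha=1$, all increasing $\bth$, and all absolutely continuous baselines with $wr_b(w)$ decreasing on $(c,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{th1} gives (i)$\Rightarrow$(ii), and Lemma \ref{lemC} gives (ii)$\Rightarrow$(iii). Assume (iii). For $\delta\ge0$ and $B>1$, let $h_L(w)=0$ for $w\le1$, and
\[
h_L(w)=\min\bigl\{L\log w,\ 1+\delta\log\min(w,B)\bigr\}+L^{-1}\log w,\qquad w>1.
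\]
This is a concave function of $\log w$ for $w\ge1$. Hence the baselines $\bar F_b=\exp(-\varepsilon h_L)$ are allowed in (iii). By Lemma \ref{lemTest}, $e_k(\bs)\le e_k(\bt)$ for every $x$ and every increasing $\bth$, where $\bs,\bt$ are computed from
\[
h_*(w)=\bigl\{1+\delta\log\min(w,B)\bigr\}\,\mathbf 1\{w>1\}.
\]

Suppose that $\lambda_i<\mu_i$ for some $i\ge k$. The choice $\delta=0$, $\bth=\bm1_n$, $x=\mu_i+1$ gives $e_k(\bs)\ge\binom ik>\binom{i-1}k\ge e_k(\bt)$, a contradiction. Thus $\lambda_i\ge\mu_i$ for all $i\ge k$.

Next fix $j\le k$ and $x>\lambda_k+1$, and put $B=x-\lambda_j$. Take $\theta_1=\cdots=\theta_k=1$, and take the other scales so large that $s_i=t_i=0$ for $i>k$. Then
\[
\prod_{i=1}^k\bigl\{1+\delta\log\bigl(x-(\lambda_i\vee\lambda_j)\bigr)\bigr\}\le\prod_{i=1}^k\bigl\{1+\delta\log\bigl(x-(\mu_i\vee\lambda_j)\bigr)\bigr\}.
\]
Compare the derivatives at $\delta=0$ and subtract $k\log x$ to obtain
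\[
\sum_{i=1}^k\log\Bigl(1-\frac{\lambda_i\vee\lambda_j}{x}\Bigr)\le\sum_{i=1}^k\log\Bigl(1-\frac{\mu_i\vee\lambda_j}{x}\Bigr)
\]
for large $x$. Multiplying by $x$ and letting $x\to\infty$, we find
\[
(j-1)\lambda_j+\sum_{i=j}^k\lambda_i\ \ge\ \sum_{i=1}^k(\mu_i\vee\lambda_j)\ \ge\ (j-1)\lambda_j+\sum_{i=j}^k\mu_i .
\]
This proves (i).
\end{proof}

The conditions on the model are exact too, for the comparison after the last guarantee time.

\begin{theorem}\label{th3}
Fix $1\le k\le n-1$ and a model in which $\psi$ and $\bar F_b$ are positive everywhere. Consider the property that \eqref{tail}, with $m=n$, holds whenever $\bl\succeq_w\bmu$. This property holds for all constant vectors $\bth$ if and only if (C1) holds. It holds for all increasing $\bth$ if and only if (C2) holds.
\end{theorem}
\begin{proof}
Only necessity remains to be proved. Here $h$ is finite and $\psi$ is strictly decreasing. Let $0<\theta\le\theta'$, $0<\varepsilon<L$ and $x>\varepsilon+c\theta'$. Take $\bth=(\theta,\ldots,\theta,\theta')$. Let $\mu_i=-L$ for $i<k$ and $\mu_i=0$ for $i\ge k$. Let $\bl$ agree with $\bmu$, except that $\lambda_k=-\varepsilon$ and $\lambda_n=\varepsilon$. Then $\bl\succeq_w\bmu$.

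As $L\to\infty$, the first $k-1$ components of each sample fail by time $x$ with probability tending to one. So \eqref{tail} yields $\psi(\sum_{i\ge k}s_i)\ge\psi(\sum_{i\ge k}t_i)$, that is,
\begin{equation}\label{mid}
h\left(\frac{x+\varepsilon}{\theta}\right)-h\left(\frac x\theta\right)\le h\left(\frac x{\theta'}\right)-h\left(\frac{x-\varepsilon}{\theta'}\right).
\end{equation}
For $\theta=\theta'=1$, this is midpoint concavity of $h$ on $(c,\infty)$, and continuity gives (C1). If unequal scales are allowed, take $c<w_0<w_1<w_2$ and put $x=1$, $\theta=1/w_2$, $\theta'=1/w_1$. Divide \eqref{mid} by $\varepsilon$ and let $\varepsilon\downarrow0$. The left derivative of $h$ at $w_1$ is at most $h'(w_0)$, so $w_2h'(w_2)\le w_1h'(w_0)$. Letting $w_1\downarrow w_0$ gives (C2).
\end{proof}

\begin{example}\label{ex1}
Let $\alpha=1$. The Gumbel generator $\psi(t)=\exp(-t^{1/\gamma})$, $\gamma>1$, and the Clayton generator $\psi(t)=(1+t)^{-1/\gamma}$, $\gamma>0$, describe positive dependence and are not log-concave. The Gumbel generator with the Weibull baseline $\bar F_b(w)=\exp(-w^\beta)$ gives $h(w)=w^{\beta\gamma}$. The Clayton generator with the Pareto baseline $\bar F_b(w)=w^{-\beta}$, $w\ge1$, gives $h(w)=w^{\beta\gamma}-1$. In both cases (C1) holds exactly when $\beta\gamma\le1$. For the Gumbel generator with $\bar F_b(w)=\exp\{-(\log w)^\beta\}$, $w\ge1$, condition (C2) holds exactly when $\beta\gamma\le1$.
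\end{example}

\subsection{Case of a common scale}
Let $\bth=\theta\bm1_n$. The proof of Theorem \ref{th2} removed components by giving them large scales. This is no longer possible, and more pairs $(\bl,\bmu)$ become comparable. For a fixed $x$, write
\[
\eta(y)=h\left(\frac{x-y}{\theta}\right),\qquad x_0=x-c\theta,
\]
so that $s_i=\eta(\lambda_i)$ and $t_i=\eta(\mu_i)$. Under (C1), the function $\eta$ is decreasing, is concave on $(-\infty,x_0]$, and vanishes on $[x_0,\infty)$. The next theorem determines all the comparable pairs for fail-safe systems.

\begin{theorem}\label{th4}
Let $n\ge3$ and $\bth=\theta\bm1_n$. The following statements about $(\bl,\bmu)$ are equivalent.
\begin{itemize}
\item[(i)] For each $m=2,\ldots,n$,
\begin{equation}\label{quad}
e_2(z-\lambda_1,\ldots,z-\lambda_m)\le e_2\bigl(z-\mu_i:\ \mu_i\le\lambda_m\bigr)\qquad\text{for all } z\ge\lambda_m,
\end{equation}
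where the right side has one argument for each index $i$ with $\mu_i\le\lambda_m$.
\item[(ii)] $X_{2:n}\ge_{st}Y_{2:n}$ for all $\theta>0$ and all models satisfying (C1).
\item[(iii)] $X_{2:n}\ge_{st}Y_{2:n}$ for independent components with $\alpha=\theta=1$ and all absolutely continuous baselines with $r_b$ decreasing on $(0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
For a real function $f$, define the quadratic form
\[
Q(f)=e_2\bigl(f(\mu_1),\ldots,f(\mu_n)\bigr)-e_2\bigl(f(\lambda_1),\ldots,f(\lambda_n)\bigr).
\]
It depends only on the values of $f$ on $S=\{\lambda_1,\ldots,\lambda_n,\mu_1,\ldots,\mu_n\}$. Put $\chi_a(y)=\mathbf 1\{y\le a\}$ and $\ell_{a,z}(y)=(z-y)\chi_a(y)$. Statement (i) is equivalent to
\begin{equation}\label{Ql}
Q(\ell_{a,z})\ge0\qquad\text{whenever } z\ge a.
\end{equation}
Indeed, \eqref{Ql} with $a=\lambda_m$ implies \eqref{quad}. Conversely, let $m$ be the number of indices with $\lambda_i\le a$. Then \eqref{Ql} is trivial if $m\le1$, and follows from \eqref{quad} if $m\ge2$. Both directions use only that adding nonnegative arguments does not decrease $e_2$ of a nonnegative vector.

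Lemma \ref{lemC} gives (ii)$\Rightarrow$(iii). Assume (iii), fix $z\ge a$, and take $a'>a$ such that $(a,a']$ contains no point of $S$. For $z'\ge a'$, apply Lemma \ref{lemTest} at $x=a'$ to the functions $h_L(w)=\min\{Lw,\ z'-a'+w\}$, $w\ge0$, which are concave. Their limit is $(z'-a'+w)\mathbf 1\{w>0\}$, so we obtain $Q(\ell_{a,z'})\ge0$. Take $z'=z\vee a'$ and let $a'\downarrow a$. This gives \eqref{Ql}, and hence (i).

It remains to prove (i)$\Rightarrow$(ii).

\emph{Step 1: reduction to $Q(\eta)\ge0$.} Comparing the coefficients of $z^2$ in \eqref{quad} shows that at least $m$ of the $\mu_i$ are at most $\lambda_m$. Thus
\begin{equation}\label{coord}
\mu_m\le\lambda_m,\qquad m=2,\ldots,n.
\end{equation}
Fix $x$. By \eqref{coord}, $s_i\le t_i$ for $i\ge2$. Also, $t_1$ is a largest coordinate of $\bt$. By Lemma \ref{lemPi}(ii), it is enough to prove that $Q(\eta)\ge0$. This is clear if $s_1\le t_1$. It is also clear if $x_0\le\lambda_2$, because then $e_2(\bs)=0$. We may therefore assume that
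\[
\lambda_1<\mu_1\le\lambda_2<x_0,\qquad\sigma=\frac{\eta(\lambda_1)-\eta(\mu_1)}{\mu_1-\lambda_1}>0.
\]
Let $\mu_1=y_1<\cdots<y_p$ be the points of $S$ in $[\mu_1,x_0)$. The only point of $S$ below $\mu_1$ is $\lambda_1$. By concavity,
\[
v_j=\frac{\eta(y_j)-\eta(y_{j+1})}{\sigma}-(y_{j+1}-y_j)\ge0\quad(j<p),\qquad v_p=\frac{\eta(y_p)}{\sigma}\ge0 .
\]
A telescoping sum shows that
\begin{equation}\label{dec}
\frac{\eta(y)}{\sigma}=(y_p-y)_++\sum_{j=1}^pv_j\chi_{y_j}(y),\qquad y\in S.
\end{equation}

\emph{Step 2: two jumps can be replaced by one.} We claim that, for $\mu_1\le a<b$, any function $f$ and any $u,v\ge0$, there are $d\in\{a,b\}$ and $w\ge0$ with
\begin{equation}\label{merge}
Q(f+u\chi_a+v\chi_b)\ge Q(f+w\chi_d).
\end{equation}
Let $M$ and $N$ count the coordinates of $\bmu$ and $\bl$, respectively, in $(-\infty,a]$. Let $M'$ and $N'$ count those in $(a,b]$. By \eqref{coord} and $a\ge\mu_1$, we have $M\ge N$ and $M\ge1$. We look for $\gamma>0$ such that $\zeta=\chi_a-\gamma\chi_b$ satisfies $Q(\zeta)\le0$.

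If $M'\le N'$, take $\gamma=1$. Then $Q(\zeta)=\binom{M'}2-\binom{N'}2\le0$. If $M'>N'$, take $\gamma=M/(M+M')$, so that $\sum_i\zeta(\mu_i)=0$. The identity $2e_2(\bu)=(\sum u_i)^2-\sum u_i^2$ then gives
\[
2Q(\zeta)=-(M-N)(1-\gamma)^2-(M'-N')\gamma^2-\Bigl(\sum_i\zeta(\lambda_i)\Bigr)^2\le0 .
\]
In both cases, $r\mapsto Q\bigl(f+(u+r)\chi_a+(v-\gamma r)\chi_b\bigr)$ is a polynomial of degree at most two whose coefficient of $r^2$ is $Q(\zeta)\le0$. Its minimum on $[-u,v/\gamma]$ is attained at an endpoint. This proves \eqref{merge}.

\emph{Step 3: induction.} We show, by induction on $q=1,\ldots,p$, that
\begin{equation}\label{ind}
Q\Bigl((y_q-\cdot)_++\sum_{j=1}^qw_j\chi_{y_j}\Bigr)\ge0\qquad\text{for all } w_1,\ldots,w_q\ge0 .
\end{equation}
By repeated use of \eqref{merge}, it suffices to treat $(y_q-\cdot)_++w\chi_{y_j}$, with a single $j\le q$ and $w\ge0$. If $j=q$, this function is $\ell_{y_q,\,y_q+w}$, and \eqref{Ql} applies. This case includes $q=1$. If $j<q$, use the identity
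\[
(y_q-y)_+=(y_{q-1}-y)_++(y_q-y_{q-1})\chi_{y_{q-1}}(y),\qquad y\in S.
\]
It puts the function in the form covered by \eqref{ind} for $q-1$. This completes the induction. The case $q=p$, together with \eqref{dec}, gives $Q(\eta)\ge0$.
\end{proof}

\begin{example}
Take $\bl=(1,7,9)$ and $\bmu=(4,5,6)$. The right side of \eqref{quad} minus the left side is $2z^2-22z+67$ for $m=2$, and $4z-5$ for $m=3$. The first has no real root, and the second is positive for $z\ge9$. Hence $X_{2:3}\ge_{st}Y_{2:3}$ for every common scale and every model satisfying (C1). On the other hand, $\lambda_1+\lambda_2<\mu_1+\mu_2$. By Theorem \ref{th2}, the order fails for some increasing scale vector and some independent model satisfying (C2).
\end{example}

We next take $\bm Y$ homogeneous and allow any $k$. Define
\[
M_k(z)=\left[\binom nk^{-1}e_k\bigl((z-\lambda_1)_+,\ldots,(z-\lambda_n)_+\bigr)\right]^{1/k},\qquad\mu_k^*=\inf_{z>\lambda_k}\{z-M_k(z)\}.
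\]
Letting $z\downarrow\lambda_k$ and $z\to\infty$, respectively, we see that
\begin{equation}\label{bounds}
\mu_k^*\le\lambda_k\qquad\text{and}\qquad\mu_k^*\le\frac1n\sum_{i=1}^n\lambda_i .
\end{equation}

\begin{theorem}\label{th5}
Let $1\le k\le n$, $\bth=\theta\bm1_n$ and $\bmu=\mu\bm1_n$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\mu\le\mu_k^*$.
\item[(ii)] $X_{k:n}\ge_{st}Y_{k:n}$ for all $\theta>0$ and all models satisfying (C1).
\item[(iii)] $X_{k:n}\ge_{st}Y_{k:n}$ for independent components with $\alpha=1$, the standard exponential baseline and all $\theta>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). Assume (iii). Lemma \ref{lemTest}, with $h_L(w)=w_+$ and with $1/\theta$ in the role of $\varepsilon$, gives $M_k(z)\le(z-\mu)_+$ for all $z$. For $z>\lambda_k$ the left side is positive, so $\mu\le z-M_k(z)$. This is (i).

Assume (i). If $k=n$, then $\bl\succeq_w\bmu$ by \eqref{bounds}, and Theorem \ref{th1} applies. Let $k\le n-1$ and fix $x$. If $x_0\le\lambda_k$, then $\Pi_k(\bs)=0$. Otherwise $\mu\le\lambda_k<x_0$, and concavity provides $\sigma\ge0$ with
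\[
\eta(y)\le\eta(\mu)+\sigma(\mu-y),\qquad y\le x_0 .
\]
If $\sigma=0$, then $\bs\le\bt$ and we are done. If $\sigma>0$, put $z=\mu+\eta(\mu)/\sigma$. The case $y=x_0$ shows that $z\ge x_0>\lambda_k$. Also, $\eta(y)\le\sigma(z-y)_+$ for all real $y$. Hence
\[
e_k(\bs)\le\binom nk\{\sigma M_k(z)\}^k\le\binom nk\{\sigma(z-\mu)\}^k=e_k(\bt).
\]
Since $\bt$ is constant, Lemma \ref{lemPi}(ii) gives $\Pi_k(\bs)\le\Pi_k(\bt)$.
\end{proof}

For fail-safe systems the infimum can be evaluated. The result replaces the arithmetic mean in Corollary 3.2 of \cite{DK}.

\begin{corollary}\label{cor}
With $\bar\lambda_m=m^{-1}\sum_{i=1}^m\lambda_i$, the threshold in Theorem \ref{th5} for $k=2$ is
\[
\mu_2^*=\min_{2\le m\le n}\left\{\bar\lambda_m+\sqrt{\left(\frac1{m(m-1)}-\frac1{n(n-1)}\right)\sum_{i=1}^m(\lambda_i-\bar\lambda_m)^2}\ \right\}.
\]
\end{corollary}
\begin{proof}
Put $V_m=\sum_{i\le m}(\lambda_i-\bar\lambda_m)^2/\{m(m-1)\}$ and $\rho_m=\binom m2/\binom n2$. The vector $\bu=(z-\lambda_1,\ldots,z-\lambda_m,0,\ldots,0)$ satisfies $e_2(\bu)=\binom m2\{(z-\bar\lambda_m)^2-V_m\}$. So $e_1(\bu)$ and $e_2(\bu)$ are both positive exactly when $z$ lies in $I_m=(\bar\lambda_m+\sqrt{V_m},\infty)$. On $I_m$, define
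\[
f_m(z)=z-\sqrt{\rho_m\{(z-\bar\lambda_m)^2-V_m\}}.
\]
For $z\in I_m$ we have $e_1(\bu)^2>\sum u_i^2$, and hence $e_1(\bu)>u_i$ for each $i$. For every $\bm d\ge\bm0$, it follows that
\[
e_2(\bu+\bm d)=e_2(\bu)+\sum_id_i\{e_1(\bu)-u_i\}+e_2(\bm d)\ge e_2(\bu)>0 .
\]
Taking $d_i=(z-\lambda_i)_+-u_i$ shows that $z>\lambda_2$ and $z-M_2(z)\le f_m(z)$. Conversely, let $z>\lambda_2$, and let $m$ be the number of indices with $\lambda_i<z$. Then $z\in I_m$ and $z-M_2(z)=f_m(z)$. Therefore $\mu_2^*=\min_m\inf_{I_m}f_m$.

With $y=z-\bar\lambda_m$, the Cauchy--Schwarz inequality gives
\[
\sqrt{\rho_m(y^2-V_m)}+\sqrt{(1-\rho_m)V_m}\le y.
\]
Equality holds at $y^2=V_m/(1-\rho_m)$ when $V_m>0$ and $m<n$. Otherwise the difference of the two sides tends to zero, as $y\downarrow0$ if $V_m=0$ and as $y\to\infty$ if $m=n$. Thus $\inf_{I_m}f_m=\bar\lambda_m+\sqrt{(1-\rho_m)V_m}$, as required.
\end{proof}

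We close the section with two counterexamples. The first disproves \eqref{DK}. The second shows that putting the supports in the right order does not repair it.

\begin{counterexample}\label{cex1}
Take independent components with $\alpha=\theta=1$, $\bl=(1,1,4)$ and $\bmu=(2,2,2)$. Then $\bl\succeq_w\bmu$. For every baseline,
\[
P(X_{2:3}\le2+c)=F_b(1+c)^2>0=P(Y_{2:3}\le2+c),
\]
so $X_{2:3}\ge_{st}Y_{2:3}$ fails. For the baseline $F_b(w)=1-w^{-2}$, $w\ge1$, of \citet[Example 3.1]{DK}, the left side is $9/16$. For the exponential baseline, which satisfies the assumptions of their Theorem 3.2, it is $(1-e^{-1})^2$.
\end{counterexample}

\begin{counterexample}
Let $\bl=(5,7,9)$ and $\bmu=6.9\cdot\bm1_3$. Then $\bl\succeq_w\bmu$, and $\lambda_i>\mu_i$ for $i=2,3$. However, Corollary \ref{cor} gives $\mu_2^*=6+\sqrt{2/3}<6.9$. By Theorem \ref{th5}, the order $X_{2:3}\ge_{st}Y_{2:3}$ fails for independent shifted exponential components with some common scale.
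\end{counterexample}

\section{Applications}
The criteria above involve only the locations. They can be used when the model is unknown apart from (C1) or (C2).
\begin{itemize}
\item Suppose that a designer redistributes a fixed total $\sum\mu_i$ among the components of an $(n-k+1)$-out-of-$n$ system, keeping their ranks. By Theorem \ref{th2}, the new allocation $\bl$ is at least as reliable, for all increasing scales and all models satisfying (C2), exactly when the last $n-k$ locations are unchanged and the first $k$ majorize their former values. For a fail-safe system, the only such change is a transfer from the smallest location to the second smallest.

\item For a common scale and a model satisfying (C1), Theorem \ref{th5} bounds the reliability of a fail-safe system at every time $x$:
\[
P(X_{2:n}>x)\ge n\psi\bigl((n-1)\tau\bigr)-(n-1)\psi(n\tau),\qquad\tau=h\left(\frac{x-\mu_2^*}{\theta}\right).
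\]
No larger number can replace $\mu_2^*$ for all such models and scales.

\item In a second-price reverse auction, the buyer pays the second smallest bid. Consider two groups of $n\ge3$ bidders whose bids differ only in location and have a common scale. If \eqref{quad} holds, the group with locations $\bmu$ yields a stochastically smaller price under every model satisfying (C1). This includes the positively dependent models of Example \ref{ex1} with $\beta\gamma\le1$.
\end{itemize}

\section{Conclusion}
Under (C2), or under (C1) with a common scale, weak submajorization of the locations orders all the order statistics after the last guarantee time. It does not give the usual stochastic order of the second-order statistics. For scales arranged like the locations, the exact replacement is $\succeq_{w,k}$, for every $k$. For a common scale, it is \eqref{quad} when $k=2$ and $n\ge3$, and $\mu\le\mu_k^*$ when the second sample is homogeneous. In each case the independent models already force the condition, and the condition then suffices for every admissible Archimedean model.

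These conditions characterize the order over a class of models; a particular baseline may allow further pairs of location vectors. For a common scale, $k\ge3$ and two heterogeneous samples, we have given only the sufficient condition of Theorem \ref{th1}. We have not considered the hazard rate order.

\end{document}
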